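# Global Convergence of Gradient Methods for Learning to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization algorithm can be designed by treating its coefficients as a policy and running gradient descent on its worst-case loss. Even for smooth convex minimization this design problem is non-convex and non-smooth, and the local methods applied to it have had no guarantee of global optimality. This work settles the question for algorithms that may combine all past gradients.

For the standard last-iterate objective with $N$ steps, the values at local minima are exactly the optimal values for $1,\dots,N$ steps. Spurious local minima therefore exist. They all disappear after two arbitrarily small changes: a perturbation of every query point, and a positive weight on every iterate. Neither change suffices alone. With both, the objective is gradient dominated. Gradient descent from any initialization then comes within $\varepsilon$ of the best deterministic first-order method in polynomially many iterations.

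## 1 Introduction

Optimization algorithms are increasingly found by computer. Learned optimizers are trained by differentiating through their own iterations [1], and worst-case step sizes are tuned by minimizing the value of a semidefinite program [2, 12]. Both approaches rely on local search over a non-convex function of the algorithm's coefficients. Little is known about whether this search finds the best algorithm, and training failures are well documented [15]. Complexity theory has exact answers for smooth convex minimization, but they come from tailored relaxations and lower bounds that do not describe direct search.

The linear quadratic regulator (LQR) was in a similar position until Fazel, Ge, Kakade and Mesbahi [8] showed that its cost is gradient dominated. This work carries their approach over to algorithm design.

### 1.1 The algorithm design problem

Fix $N\ge1$, put $n=N+1$, and work in a Euclidean space of dimension at least $3n$. Let $\mathcal F$ be the class of convex functions with 1-Lipschitz gradient and $f(0)=\min f=0$. A *policy* is a strictly lower triangular matrix $H$, indexed by $0,\dots,N$. Its run on $f\in\mathcal F$ is
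$$x_k=d_k-\sum_{i<k}H_{ki}\,g_i,\qquad g_k=\nabla f(x_k),\qquad f_k=f(x_k).\tag{1}$$
The disturbance $d_k$ is the unknown offset of the starting point from the minimizer, plus any error in placing the $k$-th query.

Matrices act on the index of a tuple of vectors, so (1) reads $x=d-Hg$. For tuples, $\langle a,b\rangle=\sum_k\langle a_k,b_k\rangle$. Given an $n\times n$ matrix $\Sigma\succeq0$ and weights $w\ge0$, the cost of $H$ is
$$C(H)=\sup\Big\{\sum_k w_kf_k\;:\; f\in\mathcal F,\ d=\Sigma^{1/2}\xi,\ \|\xi\|\le1\Big\}.$$
A general deterministic method uses $x_k=d_k+z_k$, where $z_k$ is any function of $(f_i,g_i)_{i<k}$. Let $C^*$ be the infimum of the same cost over all such methods. Two cases are considered.

- The **classical problem** [7] has $\Sigma=\mathbf 1\mathbf 1^\top$ and $w=e_N$. Its cost is the worst value of $f(x_N)$ given $\|x_0\|\le1$.
- A **regular problem** has $\mu:=\lambda_{\min}(\Sigma)>0$ and $\omega:=\min_kw_k>0$.

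**The known optimum.** Let $\theta_0=1$, let $\theta_t>0$ solve $\theta_t^2-\theta_t=\theta_{t-1}^2$, and put
$$V_m=2\Big(1+\sqrt{1+8\theta_{m-1}^2}\Big)^{-2}.$$
Then $V_1=1/8$, the sequence is strictly decreasing, and $V_m\sim m^{-2}$. In the classical problem, the optimized gradient method (OGM) has cost $V_N$ [7, 13], and $C^*=V_N$ [4].

### 1.2 Contributions of this work

- (Classical landscape) The set of values at local minima is exactly $\{V_1,\dots,V_N\}$. A local minimum can thus be worse than optimal by a factor of order $N^2$, but one that beats the $(N-1)$-step optimum is global.
- (Gradient domination) Every regular problem is gradient dominated, with polynomial constants. The comparison is with $C^*$, so a stationary policy is as good as any nonlinear or adaptive deterministic method.
- (Exact case) On a regular problem, constant-stepsize subgradient descent reaches accuracy $\varepsilon$ from any initialization in polynomially many iterations. A small regularization then solves the classical problem too.
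- (Model free case) A similar guarantee holds when only values of $C$ are available.

The plan of the proof comes from [8]. It combines a cost difference lemma, an almost-smoothness inequality, and bounds in terms of the current cost. The conditions $\mu>0$ and $\omega>0$ correspond to a full-rank initial covariance and a positive definite state cost.

The new difficulty is that a single function must explain the whole run. Optimality certificates can therefore link later queries back to earlier ones, and the Bellman recursion of LQR is unavailable. A maximum principle on the certificate takes its place.

### 1.3 Related work

**Model-based design.** Drori and Teboulle [7] introduced the classical problem, and Taylor, Hendrickx and Glineur [19] gave an exact semidefinite formulation of its cost. Grimmer, Jo and Park [10] recently used algebraic reductions to show that OGM is its unique global minimizer. The results here concern all local minimizers and the behavior of descent methods. The link between orthogonal gradients and optimal methods is due to Drori and Taylor [5, 6], and the hard function in Lemma 12 adapts [4].

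**Direct search.** Das Gupta, Van Parys and Ryu [2] certify global optimality by branch and bound, without a polynomial bound on its cost. Kamri, Hendrickx and Glineur [12] propose gradient descent on the worst-case cost, which is the method analyzed here, as a local method. Sambharya et al. [18] include that cost in a training objective. Wang et al. [20] prove meta-optimization guarantees for a single step size on quadratics. To our knowledge, no global guarantee was known for local search on $C$.

**Control.** The view of an optimizer as a feedback controller appears in [14]. Guo and Hu [11] showed that stationary points are optimal for another non-smooth worst-case cost, that of state-feedback $H_\infty$ control.

## 2 Preliminaries and Background

Write $K=I+H$, $W=\operatorname{diag}(w)$ and $\|d\|_{\Sigma^{-1}}^2=\langle d,\Sigma^{-1}d\rangle$. The loss of a run is locally Lipschitz in $(H,d,w)$, uniformly over $\mathcal F$. Hence $C$ is finite and jointly continuous in $(H,\Sigma,w)$.

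### 2.1 Review: performance estimation

Put $v_k=x_k-g_k$ and $\phi_k=f_k-\frac12\|g_k\|^2$, so that $v=d-Kg$. Add an index $\star$ with $v_\star=g_\star=0$ and $\phi_\star=0$. By [19], data $(x,g,f)$ come from a function in $\mathcal F$ if and only if
$$s_{ij}:=\phi_i-\phi_j-\langle g_j,v_i-v_j\rangle\ge0\qquad\text{for all } i,j\in\{\star,0,\dots,N\}.\tag{2}$$
So $C(H)$ is the value of a semidefinite program in $\phi$ and the Gram matrix of $(d,g)$. The feasible set is compact, so worst-case runs exist.

A *flow* is a family $\lambda_{ij}\ge0$, $i\ne j$, with $\sum_i\lambda_{ij}=w_j+\sum_i\lambda_{ji}$ at every $j\ne\star$. Its $n\times n$ matrix has $M_{jj}=\sum_i\lambda_{ij}$ and $M_{ji}=-\lambda_{ij}$. Flow matrices are exactly those with nonpositive off-diagonal entries, $M\mathbf 1\ge0$ and $M^\top\mathbf 1\ge w$. Conservation gives
$$(Mv)_j=\sum_i\lambda_{ij}(v_j-v_i),\qquad (M^\top g)_j=w_jg_j+\sum_i\lambda_{ji}(g_j-g_i),\tag{3}$$
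$$\sum_kw_kf_k+\sum_{i,j}\lambda_{ij}s_{ij}=\langle g,Mv\rangle+\tfrac12\langle g,Wg\rangle.\tag{4}$$

A flow is *tight* for given data if every $\lambda_{ij}s_{ij}$ vanishes. Expanding (2) shows that $s_{ik}=s_{ij}+s_{jk}+\langle g_j-g_k,v_i-v_j\rangle$. For a tight flow, therefore,
$$\lambda_{jk}>0\quad\Longrightarrow\quad 0\le\sum_i\lambda_{ij}s_{ik}=-\langle g_j-g_k,(Mv)_j\rangle.\tag{5}$$

We also use the following form of Slater's condition [17, Theorem 28.2]. A semidefinite program with finitely many affine constraints and finite value has Lagrange multipliers if some feasible matrix is positive definite.

### 2.2 Exact gradients

For a regular problem, define
$$\kappa(H)=\frac{C(H)}{\mu\omega},\qquad L=\frac4{\mu\omega},\qquad F(H)=-\frac1{C(H)}.$$
Taking $f=\frac12\|x\|^2$ and $\|d_0\|^2=\Sigma_{00}$ gives $C(H)\ge\mu\omega/2$, so $\kappa\ge\frac12$.

**Lemma 1** (Gradient expression). *For a regular problem, the Clarke subdifferential $\partial C(H)$ consists of the matrices*
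$$G_{jk}=-\langle p_j,g_k\rangle\quad(k<j),\qquad p=2C(H)\,\Sigma^{-1}d,$$
*as $(d,g)$ ranges over the worst-case runs of $H$.*

*Proof.* Any data satisfying (2) are a run of $H$ with $d=x+Hg$. By homogeneity,
$$F(H)=\max\Big\{-\|x+Hg\|^2_{\Sigma^{-1}}:\ (x,g,f)\text{ satisfies (2)},\ \sum_kw_kf_k=1\Big\}.\tag{6}$$
The feasible set does not depend on $H$. On it, $\phi_k\ge0$ gives $\|g\|^2\le2/\omega$. For bounded $H$, the maximum can thus be restricted to a compact set.

By Danskin's theorem, $\partial F(H)$ is the convex hull of the matrices $D_{jk}=-2\langle(\Sigma^{-1}d)_j,g_k\rangle$ at the maximizers. These already form a convex set, being a linear image of the optimal Gram matrices. Rescale the data to $\|d\|_{\Sigma^{-1}}=1$ and use $\partial C=C^2\,\partial F$. ∎

## 3 The (non-convex) Optimization Landscape

**Lemma 2** (Non-convexity). *For $N=2$, the classical cost is not quasi-convex. Neither is any sufficiently close regular cost.*

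The local minima of the classical problem have a simple set of values.

**Theorem 3** (Classical landscape). *For the classical problem,*
$$\{C(H): H\text{ is a local minimizer}\}=\{V_1,\dots,V_N\}.$$
*Every strict local minimizer is global.*

A policy can waste a step by ignoring a query or by repeating one. Weights on all iterates address the first failure, and perturbed queries address the second. Both are needed.

**Lemma 4** (Neither condition suffices). *There is a problem with $\omega>0$, and another with $\mu>0$, each having a local minimizer that is not global.*

Together, the two conditions remove every spurious stationary point.

**Theorem 5** (Gradient domination). *For a regular problem, every policy $H$ and every $G\in\partial C(H)$ satisfy*
$$C(H)-C^*\le\Lambda(H)\,\|G\|_F,\qquad \Lambda(H)=2^{15}n^{10}\kappa(H)^4\,\frac{\|w\|_1}{\omega}.$$
*Also, $|H_{jk}|\le8n^2\kappa(H)$ for all $j,k$.*

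The proof has two steps. If $G$ is small, then the gradients in the corresponding worst-case run are nearly orthogonal. A run with nearly orthogonal gradients can then be turned into an instance that is almost as hard for every method.

**Corollary 6** (Stationary points). *For a regular problem, $\min_HC(H)=C^*$, and $0\in\partial C(H)$ if and only if $C(H)=C^*$.*

*Proof.* By the second claim of Theorem 5, sublevel sets are compact, so a minimizer exists. Minimizers are stationary. By the first claim, stationary points have cost $C^*$. ∎

Although $C$ has kinks, a one-sided expansion holds everywhere.

**Lemma 7** ("Almost" smoothness). *For a regular problem, $F$ is $L$-Lipschitz. For all $H,H'$ and $D\in\partial F(H)$,*
$$F(H')\ge F(H)+\langle D,H'-H\rangle-\tfrac L2\|H'-H\|_F^2 .$$

*Proof.* Evaluate (6) at $H'$ using the data that produce $D$. The result is exactly $F(H)+\langle D,H'-H\rangle-\|(H'-H)g\|^2_{\Sigma^{-1}}$, and $\|g\|^2\le2/\omega$. Moreover,
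$$\|D\|_F\le2\|\Sigma^{-1}d\|\,\|g\|\le2\sqrt{2/(\mu\omega C(H))}\le L.\qquad∎$$

## 4 Main Results

Write $C_0=C(H_0)$ and $\kappa_0=\kappa(H_0)$. In Theorems 8 and 10, "poly" denotes a polynomial in $n$, $\kappa_0$ and $\|w\|_1/\omega$.

### 4.1 Model-based optimization: exact gradient methods

The update is
$$H_{t+1}=H_t-\eta\,G_t,\qquad G_t\in\partial C(H_t).\tag{7}$$
Each step needs one worst-case run, which is found by one semidefinite program. Any worst-case run may be used.

**Theorem 8** (Global convergence). *Consider a regular problem, any $H_0$, and $0<\varepsilon\le C_0$. For the constant stepsize $\eta$ given in Appendix C.4, the update (7) satisfies*
$$\min_{t\le T}C(H_t)-C^*\le\varepsilon\qquad\text{with}\qquad T=\mathrm{poly}\cdot(C_0/\varepsilon)^3 .$$

**Corollary 9** (The classical problem). *Let $0<\varepsilon<1$ and $\sigma=\varepsilon V_N$. Run (7) from any $H_0$ on the regular problem*
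$$\Sigma=\mathbf 1\mathbf 1^\top+\sigma^2I,\qquad w=e_N+\sigma\mathbf 1.\tag{8}$$
*Within a number of steps polynomial in $N$, $C_0$ and $1/\varepsilon$, it finds a policy whose classical cost is at most $V_N+\varepsilon$. For $H_0=0$, one has $C_0\le N+2$.*

### 4.2 Model free optimization: sample based gradient methods

Suppose the learner can only evaluate $C$ and never sees a worst-case run.

**Algorithm 1** (Gradient estimation). The inputs are a policy $H$, a sample size $m$ and a radius $\alpha$.

1. Draw $U_1,\dots,U_m$ independently and uniformly among strictly lower triangular matrices of Frobenius norm $\alpha$.
2. Return
$$\widehat D=\binom n2\frac1{m\alpha^2}\sum_{i=1}^m\Big(\frac1{C(H)}-\frac1{C(H+U_i)}\Big)U_i .$$

**Theorem 10** (Global convergence in the model free setting). *In the setting of Theorem 8, let $0<\delta<1/2$. For the parameters given in Appendix D, the update $H_{t+1}=H_t-\bar\eta\widehat D_t$ achieves the same guarantee with probability at least $1-\delta$. Each step uses $m=\mathrm{poly}\cdot(C_0/\varepsilon)^2\log(T/\delta)$ samples.*

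**Proof sketch.** The two convergence theorems share three steps.

1. By Lemma 7, the Moreau envelope of $F$ decreases until a nearby point has a small subgradient. This argument is due to Davis and Drusvyatskiy [3].
2. The decrease keeps that nearby point in the initial sublevel set, where $\Lambda$ is bounded.
3. Theorem 5 converts the small subgradient into a small optimality gap.

## 5 Conclusions and Discussion

For smooth convex minimization, local search over first-order methods can stall at the optimal value for any smaller number of steps. Perturbing the queries and weighting every iterate removes all such traps and gives polynomial iteration complexity. Weighting the whole trajectory is already common in training learned optimizers [1].

The results concern worst-case costs, high dimension and policies with full memory. Policies without momentum can have spurious local minima [12]. The exponents above are large and were not optimized.

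**Open problems.**

- Other criteria: describe the landscape for strongly convex classes and for gradient-norm objectives.
- Average-case training: find task distributions whose expected loss is gradient dominated.
- Faster rates: determine whether a natural gradient method converges linearly.

## References

[1] M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. NeurIPS, 2016.

[2] S. Das Gupta, B. Van Parys, E. Ryu. Branch-and-bound performance estimation programming. arXiv:2203.07305.

[3] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[4] Y. Drori. The exact information-based complexity of smooth convex minimization. J. Complexity, 2017.

[5] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. Math. Program., 2020.

[6] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity, 2022.

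[7] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.

[8] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[9] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

[10] B. Grimmer, S. Jo, C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671.

[11] X. Guo, B. Hu. Global convergence of direct policy search for state-feedback $H_\infty$ robust control. NeurIPS, 2022.

[12] Y. Kamri, J. Hendrickx, F. Glineur. Numerical design of optimized first-order algorithms. arXiv:2507.20773.

[13] D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. Math. Program., 2016.

[14] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

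[15] L. Metz et al. Understanding and correcting pathologies in the training of learned optimizers. ICML, 2019.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[18] R. Sambharya, J. Bok, N. Matni, G. Pappas. Learning acceleration algorithms for fast parametric convex optimization with certified robustness. arXiv:2507.16264.

[19] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[20] X. Wang, S. Yuan, C. Wu, R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. ICML, 2021.

## A Design with a model

The next lemma is a version of the construction in [7, 13].

**Lemma 11.** *Let $\tau>0$, and let $M$ be an invertible lower triangular flow matrix with $(M\Sigma M^\top)_{kk}\le2\tau(2M_{kk}-w_k)$ for all $k$. Let $H$ be the policy for which $MK$ and $M\Sigma M^\top/(2\tau)$ agree below the diagonal. Then $C(H)\le\tau$.*

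*Proof.* We have $\langle g,Md\rangle\le\tau+\langle g,M\Sigma M^\top g\rangle/(4\tau)$. By (4), the loss is at most $\tau-\frac12\langle g,Sg\rangle$, where
$$S=MK+K^\top M^\top-W-M\Sigma M^\top/(2\tau).\tag{9}$$
By assumption, $S$ is diagonal and nonnegative. ∎

*Proof of Corollary 9.* Put $c_{-1}=0$, $c_k=4V_N\theta_k^2$ for $0\le k<N$, and $c_N=1$. This sequence is increasing. With $b_k=2c_k-1_{k=N}\ge8V_N$, it satisfies $(c_k-c_{k-1})^2=2V_Nb_k$.

Let $M$ be bidiagonal, with $M_{kk}=c_k+\sigma$ and $M_{k,k-1}=-c_{k-1}$. It is a flow matrix for (8), and
$$(M\Sigma M^\top)_{kk}\le(c_k-c_{k-1}+\sigma)^2+5\sigma^2\le2V_Nb_k+8\sigma .$$
Since $2M_{kk}-w_k\ge b_k$, Lemma 11 gives
$$C^*\le V_N+\sigma/(2V_N).\tag{10}$$
The cost for (8) dominates the classical cost, so Theorem 8 with accuracy $\min(\varepsilon/2,C_0)$ proves the first claim. For $H_0=0$, each $f_k$ is at most $(1+\sigma^2)/2\le1$. ∎

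## B Non-convexity and spurious local minima

In this section $N=2$.

*Proof of Lemma 2.* Consider the two policies
$$x_1=x_0,\quad x_2=x_0-g_0+8(g_1-g_0)\qquad\text{and}\qquad x_1=x_2=x_0-g_0 .$$
Both output one gradient step, so their classical costs are at most $1/2$. On $f=x^2/2$ with $x_0=1$, their midpoint outputs $x_2=-2$ and has loss $2$. Continuity gives the second claim. ∎

*Proof of Lemma 4.* Let $f^{a}(x)=x^2/2$ for $x\le a$, and $f^a(x)=ax-a^2/2$ for $x\ge a$.

**Positive weights.** Take $\Sigma=\mathbf 1\mathbf 1^\top$ and $w=(1,1,6)$. Parameterize all policies by
$$x_1=x_0-u g_0,\qquad x_2=x_0-(\tfrac43+t)g_0+b(g_1-g_0).$$
At $(u,t,b)=(0,0,1)$ this is a one-step method with weights $(2,6)$. Lemma 11, with rows $(4,0)$ and $(-2,6)$ for $M$, bounds its cost by $4/3$.

Near this point, take $x_0=1$ and consider three runs.

- On $f^{1/3}$, the loss is $\ell_1=\frac43-\frac u9-\frac{2t}3$.
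- If $u\ge0$, the loss on $x^2/2$ is $\ell_2\ge\frac43+2t+(2b-1)u$.
- If $u\le0$, the loss on $f^1$ is $\ell_2\ge\frac43+2t$.

For either sign of $u$, $(3\ell_1+\ell_2)/4\ge4/3$, so the point is a local minimizer. It is not global, because the rows $(2,0,0)$, $(-1,4,0)$, $(0,-3,6)$ in Lemma 11 give cost at most $3/4$.

**Full-rank disturbance.** Take $\Sigma=\frac56\mathbf 1\mathbf 1^\top+\frac16I$, $w=e_2$, and the policy $x_1=d_1+2g_0$, $x_2=d_2-g_0$. Lemma 11 on the indices $\{0,2\}$, with rows $(\frac23,0)$ and $(-\frac23,1)$, bounds its cost by $1/6$.

For a nearby policy, put $t=H_{20}+H_{21}$. The following runs have $\|d\|_{\Sigma^{-1}}=1$ and $g_1=g_0$.

- On $f^{1/3}$ with $d=(\frac56,\frac56,1)$, the loss is $\frac16-\frac{t-1}9$.
- On $f^a$ with $a=12^{-1/2}$ and $d=(a,0,-a)$, the loss is $(1+t)^2/24$.

One of the two is at least $1/6$, so the policy is a local minimizer. It is not global, because the rows $(\frac12,0,0)$, $(-\frac12,\frac56,0)$, $(0,-\frac56,1)$ give cost at most $11/72$. ∎

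## C Analysis: the exact case

### C.1 The cost difference lemma

**Lemma 12** (Chain function). *Let $u_0,\dots,u_N$ be pairwise orthogonal, let $b_l\ge0$, and put $a_k=\langle u_k,d_k\rangle-\|u_k\|^2-b_k$. Suppose $a_k\ge\langle u_l,d_k\rangle-b_l$ whenever $k<l$. Define*
$$\psi_k(v)=\max\Big\{0,\ \max_{l\le k}\big(\langle u_l,v\rangle-b_l\big)\Big\},\qquad \hat f_k(x)=\min_v\ \psi_k(v)+\tfrac12\|x-v\|^2 .$$
*Then $\hat f:=\hat f_N$ is in $\mathcal F$. If $x-d_k\perp u_k,\dots,u_N$, then $\hat f$ and $\hat f_k$ have the same value and gradient at $x$, and $\hat f(x)\ge a_k+\frac12\|u_k\|^2$.*

*Proof.* The Moreau envelope of a convex function is convex and 1-smooth. Since $\psi_N\ge0=\psi_N(0)$, we get $\hat f\in\mathcal F$.

Let $v$ attain $\hat f_k(x)$. Then $\nabla\hat f_k(x)=x-v$ lies in $\operatorname{conv}\{0,u_0,\dots,u_k\}$. For $l>k$ it follows that
$$\psi_k(v)\ge\langle u_k,v\rangle-b_k\ge a_k\ge\langle u_l,v\rangle-b_l .$$
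So $\psi_N(v)=\psi_k(v)$. As $\psi_N\ge\psi_k$, the same $v$ attains $\hat f(x)$. Finally, $\hat f(x)$ is at least the envelope of the $k$-th affine piece, which equals $a_k+\frac12\|u_k\|^2$. ∎

**Lemma 13** (Cost difference). *Let $h\ge n$ bound the absolute row sums of $K$. Suppose an admissible run of $H$ has loss $\ell$ and satisfies $|\langle g_j,g_k\rangle|\le\zeta$ for all $j\ne k$. Then*
$$\ell-C^*\le3nh\|w\|_1\zeta .$$

*Proof.* Choose vectors $g_k'$, orthogonal to all $d_i$ and $g_i$, with $\|g_k'\|^2=n\zeta$ and $\langle g'_j,g'_k\rangle=-\langle g_j,g_k\rangle$ for $j\ne k$. They exist because this Gram matrix is diagonally dominant. The vectors $u_k=g_k+g_k'$ are pairwise orthogonal.

Put $b_l=s_{\star l}+3h\zeta l$, where $s_{\star l}=\langle g_l,v_l\rangle-\phi_l\ge0$. Since $v=d-Kg$,
$$a_k\ge\phi_k-h\zeta-n\zeta-3h\zeta k\ge\phi_k-(3k+2)h\zeta .$$
For $l>k$, the inequality $s_{kl}\ge0$ gives
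$$\langle u_l,d_k\rangle-b_l\le\langle g_l,v_k\rangle-s_{\star l}+h\zeta-3h\zeta(k+1)\le\phi_k-(3k+2)h\zeta .$$
So Lemma 12 applies.

Now use a resisting oracle [16] against any deterministic method. Rotate $(\hat f,d)$ by an orthogonal map $O$. Choose $Ou_k$ once $z_k$ is known, orthogonal to $z_0,\dots,z_k$ and to $Ou_0,\dots,Ou_{k-1}$. By Lemma 12, the $k$-th answer depends on $O$ only through $Ou_0,\dots,Ou_k$, so these choices are consistent. The $k$-th function value is at least $a_k+\frac12\|u_k\|^2\ge f_k-3nh\zeta$. Sum with the weights $w$. ∎

### C.2 Helper lemmas

For the rest of Appendix C the problem is regular. Fix $H$, and put $\tau=C(H)$, $\kappa=\kappa(H)$ and $h=8n^3\kappa\ge2n+1$.

**Lemma 14** (Certificate). *There is a flow whose matrix $S$ in (9) is positive semidefinite. For every worst-case run this flow is tight, and the vector $p$ of Lemma 1 satisfies*
$$p=M^\top g,\qquad Mv+Wg=K^\top p.\tag{11}$$

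*Proof.* Take orthonormal vectors $e_k,e_k'$, and set $g_k=e_k$, $v_k=2e_k+e'_k$ and $\phi_k=1$. These data satisfy (2). Scaled down, they give a feasible positive definite Gram matrix, so multipliers exist.

The Lagrangian is bounded in $\phi$, so the multipliers of (2) form a flow. By homogeneity, the multiplier of $\|d\|^2_{\Sigma^{-1}}\le1$ is $\tau$. By (4), all $(v,g)$ satisfy
$$\Phi(v,g):=\langle g,Mv\rangle+\tfrac12\langle g,Wg\rangle-\tau\|v+Kg\|^2_{\Sigma^{-1}}\le0 .$$
Maximizing over $v$ gives $S\succeq0$. At a worst-case run, $\Phi=\sum\lambda_{ij}s_{ij}\ge0$. So the flow is tight and the run maximizes $\Phi$. Differentiating in $v$ and in $g$ gives (11). ∎

**Lemma 15** (Factorization). *There is a unit lower triangular $R$, with entries in $[0,1]$, such that $U=MR$ is upper triangular and $c_j:=U_{jj}\ge w_j+\sum_{k<j}|U_{kj}|$.*

*Proof.* Let $M'$ be the principal block of $M$ on the indices above $j$. It has nonpositive off-diagonal entries and is strictly column diagonally dominant, so its inverse is entrywise nonnegative. Define the part $r$ of column $j$ of $R$ below the diagonal by $M'r=(\lambda_{ji})_{i>j}$. Since $M\mathbf 1\ge0$, we have $0\le M'r\le M'\mathbf 1$, and so $0\le r\le\mathbf 1$.

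By construction, $U_{kj}=0$ for $k>j$ and $U_{kj}\le0$ for $k<j$. Finally, $\sum_kU_{kj}\ge\sum_iw_iR_{ij}\ge w_j$. ∎

**Lemma 16** (Bounds in terms of the cost). *Every entry of $K$ has absolute value at most $8n^2\kappa$, so $h$ bounds its absolute row and column sums. Also, $M_{jj}\le4\kappa\omega h$.*

*Proof.* From $S\succeq0$,
$$MK+K^\top M^\top\succeq\frac\mu{2\tau}MM^\top.\tag{12}$$
The matrix $X=R^{-1}KU^{-\top}$ is lower triangular with diagonal $1/c_j$. Multiply (12) by $U^{-1}$ on the left and $U^{-\top}$ on the right. This gives
$$X+X^\top\succeq\frac\mu{2\tau}R^{-1}R^{-\top}.$$
The diagonal entries give $c_j\le4\tau/\mu$. The $2\times2$ principal minors of $X+X^\top$ give $|X_{jk}|\le2/\omega$. As $K=RXU^\top$, each entry of $K$ is at most $n^2(2/\omega)(4\tau/\mu)$ in absolute value.

Since $|M_{ji}|\le M_{jj}$, the diagonal of (12) gives $2hM_{jj}\ge\mu M_{jj}^2/(2\tau)$. ∎

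### C.3 Gradient domination

**Lemma 17** (Maximum principle). *Let a worst-case run produce the subgradient $G$, and put $\gamma=\|G\|_F$. Then*
$$|\langle g_j,g_k\rangle|\le12\kappa h^2\gamma/\omega\qquad\text{for all }j\ne k .$$

*Proof.* Write $\Gamma_{jk}=\langle g_j,g_k\rangle$, with $\Gamma_{\star k}=0$. By Lemma 1, $|\langle p_j,g_k\rangle|\le\gamma$ for $k<j$. By (3) and (11),
$$\langle p_j,g_k\rangle=w_j\Gamma_{jk}+\sum_i\lambda_{ji}(\Gamma_{jk}-\Gamma_{ik}).\tag{13}$$

Suppose the smallest off-diagonal entry $\Gamma_{jk}$, $k<j$, is negative. Every term on the right of (13) is then nonpositive, so $|\Gamma_{jk}|\le\gamma/\omega$.

Now suppose the largest off-diagonal entry $\zeta=\Gamma_{jk}$, $k<j$, is positive. If $\lambda_{jk}=0$, every term on the right of (13) is nonnegative, so $\zeta\le\gamma/\omega$.

It remains to treat a backward edge, $\lambda_{jk}>0$. By (11), $(Mv)_j=p_j+\sum_{i>j}H_{ij}p_i-w_jg_j$. Substituting into (5) gives
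$$\langle p_j,g_j\rangle+w_j(\zeta-\Gamma_{jj})\le(1+2h)\gamma.\tag{14}$$
We combine this with two lower bounds on $\langle p_j,g_j\rangle$.

First, Lemma 15 gives $\sum_{i\ge j}R_{ij}p_i=(U^\top g)_j=c_j\nu$, where $\nu=g_j-\sum_{l<j}\beta_lg_l$ and $\sum_l|\beta_l|\le1$. Hence
$$0\le c_j\|\nu\|^2=\sum_{i\ge j}R_{ij}\langle p_i,\nu\rangle\le\langle p_j,g_j\rangle+2n\gamma .$$
With (14), this yields $\zeta-\Gamma_{jj}\le3h\gamma/w_j$.

Second, (13) with $k=j$ gives $\langle p_j,g_j\rangle\ge w_j\Gamma_{jj}-(M_{jj}-w_j)(\zeta-\Gamma_{jj})$. With (14), this yields
$$w_j\zeta\le3h\gamma+(M_{jj}-w_j)(\zeta-\Gamma_{jj})\le3h\gamma M_{jj}/w_j .$$
The bound on $M_{jj}$ in Lemma 16 completes the proof. ∎

*Proof of Theorem 5.* Apply Lemma 13 to the worst-case run that produces $G$, with $\zeta=12\kappa h^2\gamma/\omega$. Then
$$C(H)-C^*\le36n\kappa h^3\frac{\|w\|_1}\omega\gamma\le\Lambda(H)\gamma .$$
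The entry bound is part of Lemma 16. ∎

### C.4 Gradient descent analysis

Let $F^*=-1/C^*$, and set
$$B=2\kappa_0\Lambda(H_0),\quad\rho=4\kappa_0L,\quad\chi=16\kappa_0^2,\quad r=\frac\varepsilon{6\rho BC_0^2},\quad\bar\eta=\frac{r^2}{4\rho},\quad\eta=\frac{\bar\eta}{4C_0^2}.$$
Here $B\ge1$, $\rho\ge2L$ and $r\le1$. By Corollary 6, $C^*\ge\mu\omega/2$. So Theorem 5 gives
$$F(H)-F^*\le B\|D\|_F\qquad\text{whenever } C(H)\le C_0\text{ and } D\in\partial F(H).\tag{15}$$

**Lemma 18** (Progress). *Let $H_{t+1}=H_t-\eta_tD_t$. Suppose that whenever $C(H_t)\le2C_0$, we have $\bar\eta/\chi\le\eta_t\le\bar\eta$, $\|D_t\|_F\le\rho$, and*
$$F(H)\ge F(H_t)+\langle D_t,H-H_t\rangle-\tfrac\rho2\|H-H_t\|_F^2-\tfrac{\rho r^2}8\qquad\text{for all }H.\tag{16}$$
*Then $C(H_t)\le C^*+\varepsilon$ for some $t\le T:=49\chi B/r^3$.*

*Proof.* Let $\hat H_t$ attain $E_t=\min_H\{F(H)+\rho\|H-H_t\|_F^2\}$, and put $r_t=\|\hat H_t-H_t\|_F$. Assume $E_t\le F(H_0)$, as holds for $t=0$. Then $C(\hat H_t)\le C_0$. Also,
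$$F(H_t)\le E_t+Lr_t-\rho r_t^2\le E_t+\frac{L^2}{4\rho}\le-\frac3{4C_0},$$
so $C(H_t)\le2C_0$. Since $2\rho(H_t-\hat H_t)\in\partial F(\hat H_t)$, inequality (15) gives
$$\Delta_t:=E_t-F^*\le F(H_t)-F^*\le(2\rho B+L)r_t\le3\rho Br_t.\tag{17}$$

Apply (16) at $\hat H_t$ and use $F(\hat H_t)+\rho r_t^2\le F(H_t)$. This gives $\langle D_t,\hat H_t-H_t\rangle\le-\rho r_t^2/2+\rho r^2/8$. If $r_t\ge r$, testing $E_{t+1}$ at $\hat H_t$ yields
$$E_{t+1}\le E_t-\eta_t\rho^2\Big(r_t^2-\frac{r^2}4-\eta_t\rho\Big)\le E_t-\frac{\rho r^2r_t^2}{8\chi}.$$
So the assumption $E_t\le F(H_0)$ persists up to the first time that $r_t<r$.

Before that time, (17) gives $\Delta_{t+1}\le\Delta_t-r^2\Delta_t^2/(72\chi\rho B^2)$. Hence $\Delta_t\le3\rho Br$ after $\lceil24\chi B/r^3\rceil$ steps. Each step also lowers $\Delta_t\ge0$ by at least $\rho r^4/(8\chi)$, so at most $24\chi B/r^3$ further steps are possible.

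Thus $r_t<r$ for some $t\le T$. At the first such time, (17) gives $1/C^*-1/C(H_t)\le\varepsilon/(2C_0^2)$. Since $C^*,\varepsilon\le C_0$, this implies $C(H_t)\le C^*+\varepsilon$. ∎

*Proof of Theorem 8.* The update (7) has $D_t=G_t/C(H_t)^2\in\partial F(H_t)$ and $\eta_t=\eta\,C(H_t)^2$. Always $C(H_t)\ge C_0/(2\kappa_0)$, so $\eta_t\in[\bar\eta/\chi,\bar\eta]$ whenever $C(H_t)\le2C_0$. Lemma 7 supplies the other hypotheses of Lemma 18. Finally, $1/r=96\kappa_0^2BC_0/\varepsilon$. ∎

## D Analysis: the model free case

*Proof of Theorem 10.* Take $r,\bar\eta,T$ from Appendix C.4, and let $\alpha=r^2/16$. Let $F_\alpha$ be the average of $F$ over a ball of radius $\alpha$. By Lemma 7, $F_\alpha$ is $L$-Lipschitz, $F_\alpha+\frac L2\|\cdot\|_F^2$ is convex, and $|F_\alpha-F|\le L\alpha$.

By the sphere-smoothing identity of [9], $\widehat D_t$ is an average of $m$ independent terms with mean $\nabla F_\alpha(H_t)$, conditionally on $H_t$. Each term has norm at most $n^2L$. Take $m=O(n^4r^{-2}\log(T/\delta))$. The vector Hoeffding inequality and a union bound give $\|\widehat D_t-\nabla F_\alpha(H_t)\|_F\le Lr/2$ for all $t\le T$, with probability at least $1-\delta$.

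On this event $\|\widehat D_t\|_F\le2L\le\rho$. By Young's inequality,
$$F(H)\ge F(H_t)+\langle\widehat D_t,H-H_t\rangle-L\|H-H_t\|_F^2-2L\alpha-Lr^2/8 .$$
This implies (16), so Lemma 18 applies. ∎

## E Analysis: the classical problem

This section proves Theorem 3. Here $w=e_N$, and all $d_k$ equal one vector $d$. Let $H$ be a local minimizer, with $\tau=C(H)>0$. Sections E.1–E.3 show that $\tau\in\{V_1,\dots,V_N\}$, by induction on $N$.

### E.1 First-order conditions

Suppose first that rows $i<j$ of $H$ are equal, so that $x_i=x_j$ in every run.

- If $j<N$, add column $j$ to column $i$ and delete index $j$.
- If $j=N$ and $i\ge1$, keep only the indices $0,\dots,i$.

The shorter policy has the same cost. It is a local minimizer, because each of its neighbors arises in this way from a neighbor of $H$. So the induction hypothesis applies. The remaining case $x_N=x_0$ is not a local minimizer, since a gradient step of size $t\in[0,1]$ has cost $1/(4t+2)$ [7].

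Assume now that the rows are distinct. Some run then has $d,g_0,\dots,g_N$ linearly independent. To build it, start from $f=\|x\|^2/4$. If $d,g_0,\dots,g_{k-1}$ are independent, then $x_k$ differs from $0$ and from all earlier queries. A $C^2$-small bump supported near $x_k$ moves $g_k$ out of their span and keeps $f$ in $\mathcal F$.

Multipliers therefore exist. They give a flow $M$ for which the quadratic form
$$(d,g)\mapsto\langle g,M(\mathbf 1d-Kg)\rangle+\tfrac12\|g_N\|^2-\tau\|d\|^2$$
has matrix $Q(H,M)\preceq0$. If $Q(H',M')\prec0$ for some flow $M'$, then $C(H')<\tau$ by (4). So $(H,M)$ locally minimizes the largest eigenvalue of $Q$ over policies and flows, with value $0$.

The directional derivative of this eigenvalue is $\max_Z\langle Z,Q'\rangle$, where $Q'$ is the directional derivative of $Q$. The maximum is over $Z\succeq0$ with $\operatorname{Tr}Z=1$ and $QZ=0$. By the minimax theorem, a single $Z$ makes $\langle Z,Q'\rangle\ge0$ in every feasible direction.

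Realize $Z$ as the Gram matrix of $(d,g)$, and put $v=\mathbf 1d-Kg$ and $p=M^\top g$. Variation of $H$ and the equation $QZ=0$ give
$$p_j\perp g_0,\dots,g_{j-1},\qquad Mv+Wg=K^\top p,\qquad\sum_jp_j=2\tau d.\tag{18}$$
Variation of the flow shows that $M$ minimizes $\langle g,M'v\rangle$ over flows $M'$. Linear programming duality then gives values $\phi$ that satisfy (2) and make $M$ tight.

These data are a run of $H$, with $f_N=\tau\|d\|^2$ by (4). If $d=0$, all gradients would vanish, contradicting $Z\neq0$. Hence $f_N>0$ and $g_N\ne0$.

### E.2 Eliminating nodes

Delete all edges at nodes that the flow cannot reach from $\star$. By conservation, these edges form a circulation that is disconnected from the rest and avoids $N$. Its vectors $p_j$ sum to zero. After the deletion we still have $\sum_jp_j=2\tau d$, and with $y=Mv$,
$$p_i\perp g_0,\dots,g_{i-1},\qquad y_i+w_ig_i-p_i\perp g_0,\dots,g_i.\tag{19}$$

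Now eliminate the nodes $j=N,\dots,0$ in turn. The current network has weights $\bar w$, initially equal to $w$. Its vectors $y$ and $p$ are defined by (3), with $\bar w$ in place of $w$. When $j$ is the highest node, put
$$\alpha_i=\lambda_{ij},\qquad\beta_k=\lambda_{jk},\qquad c_j=\sum_i\alpha_i=\bar w_j+\sum_k\beta_k,\qquad A_j=\alpha_\star .$$
Then $p_j=c_jg_j-\sum_k\beta_kg_k$, so (19) gives $\|p_j\|^2=c_j\langle g_j,p_j\rangle$.

If $c_j=0$, simply remove $j$. Otherwise remove $j$, add $\alpha_i\beta_k/c_j$ to $\lambda_{ik}$ for $i\ne k$, and add $\alpha_i\bar w_j/c_j$ to $\bar w_i$ for $i\neq\star$. This preserves conservation and reachability from $\star$. It changes $p_i$ by $(\alpha_i/c_j)p_j$ and $y_k$ by $(\beta_k/c_j)y_j$.

Each elimination also preserves tightness and (19), where (19) keeps the original weights $w$. There are two cases.

- For $j=N$, sum (5) with the weights $\beta_k$. Since $\sum_k\beta_k(g_N-g_k)=p_N-g_N$, this gives $\|p_N-g_N\|^2\le0$. Thus $p_N=g_N\ne0$, which forces $c_N=1$ and $\beta=0$. No edge is created.
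- For $j<N$, suppose some $\beta_k>0$. Then (5) and (19) give $0\le\sum_i\alpha_is_{ik}=-\|p_j\|^2/c_j$. So $p_j=0$ and every new edge is tight.

In both cases, the changes to $p$ and $y$ are orthogonal to $g_0,\dots,g_{j-1}$, as (19) requires.

### E.3 The remaining chain

Call $j$ *active* if $p_j\ne0$ when it is eliminated, and *idle* otherwise. Node $N$ is active. An active node has $\beta=0$, $\bar w_j=c_j$ and $p_j=c_jg_j$. So $g_j$ is nonzero and orthogonal to all earlier gradients.

Eliminating an active node subtracts $A_jg_j$ from $\sum_ip_i$, while eliminating an idle node leaves the sum unchanged. Hence $2\tau d=\sum_{j\text{ active}}A_jg_j$. For active $j$, this identity and (19) give
$$2\tau\langle g_j,d\rangle=A_j\|g_j\|^2,\qquad A_j\langle g_j,d\rangle-c_j\|g_j\|^2=\langle g_j,y_j\rangle=(c_j-w_j)\|g_j\|^2 .$$
Therefore
$$A_j^2=2\tau(2c_j-w_j)>0.\tag{20}$$
So the edge $\star\to j$ carries flow, and $s_{\star j}=0$. For $0\le i<j$, the condition $s_{ij}\ge0$ now gives
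$$\phi_i\ge\langle g_j,d\rangle>\max(\phi_j,0),\tag{21}$$
with equality in the first inequality if $\alpha_i>0$. Taking $j=N$ shows that $\phi_i>0$ for all $i<N$.

If $j$ is idle, then $c_jg_j=\sum_k\beta_kg_k$. Expanding $\sum_k\beta_ks_{jk}=0$ gives
$$c_js_{\star j}+\bar w_j\phi_j=\sum_k\beta_ks_{\star k}.$$
Every reachable node has $c_j>0$ and sends flow only to reachable nodes. Induction upward in $j$ thus gives $s_{\star j}=0$ at all reachable nodes, and $\bar w_j=0$ at all idle nodes.

Suppose an active node $j$ receives flow from $i\ne\star$ when it is eliminated. This makes $\bar w_i$ positive, and weights never decrease, so $i$ is active. No active node $i'$ lies between them, since (21) would give $\phi_i>\phi_{i'}\ge\langle g_j,d\rangle=\phi_i$. So the active nodes form a chain, and each one before $N$ obtains all its weight from its successor.

Renumber the active nodes $0,\dots,m$. Then $c_t=c_{t-1}+A_t$, with $c_{-1}=0$ and $c_m=1$. We have $m\ge1$. Otherwise $d$ would be parallel to the last gradient, and so orthogonal to the first. Then $s_{\star0}\ge0$ would give $\phi_0\le-\|g_0\|^2$, a contradiction.

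By (20), $c_t=4\tau\theta_t^2$ for $t<m$, and
$$1-\sqrt{2\tau}=4\tau\theta_{m-1}^2 .$$
The unique positive solution is $\tau=V_m$.

### E.4 Every value occurs

Fix $1\le m\le N$. Apply the preceding argument to $m$-step OGM, which is a global minimizer with value $V_m$. Its rows must be distinct and all $m+1$ nodes must be active, since otherwise its value would be larger.

Scale the resulting data to $\|d\|=1$. By (21), Lemma 12 applies with $u_k=g_k$, $b_k=0$ and $a_k=\phi_k$. For $t\ge0$, the affine piece with index $0$ is maximal at $d+(t-1)u_0$. Hence $\nabla\hat f(d+tu_0)=u_0$ for all $t\ge0$.

Form an $N$-step policy from $m$-step OGM by inserting, right after $x_0$, a block of $N-m$ queries at $x_0+g_0$ whose answers are ignored. Its cost is $V_m$.

Run any nearby policy on $\hat f$. Each inserted query has the form $d+tu_0$ with $t>0$, and returns $u_0$. By Lemma 12 and induction, the $k$-th of the $m$ remaining queries lies in $d+\operatorname{span}(u_0,\dots,u_{k-1})$. The final value is therefore at least $a_m+\frac12\|u_m\|^2=V_m$. So the policy is a local minimizer.

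### E.5 Strict local minimizers

Let $H$ be the unique minimizer of the classical cost $C$ on a closed ball centered at $H$. Let $C_\sigma\ge C$ be the cost for (8). Since $C_\sigma(H)\to C(H)$ as $\sigma\to0$, the minimum of $C_\sigma$ on the ball is attained in its interior for small $\sigma$. By Corollary 6, this minimum is global. Then (10) gives $C(H)\le V_N+\sigma/(2V_N)$. Letting $\sigma\to0$ completes the proof of Theorem 3. ∎
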